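# Limits of Randomized Confidence Bounds for Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring (PM), an agent must keep its losses low while seeing only an indirect signal of each outcome. In linear contextual PM, the outcome distribution is a linear function of $d$ observed features. Heuillet, Ahmad and Durand (2024) randomized the confidence bounds of deterministic PM strategies and observed lower regret, although the guarantees did not improve. We determine how much such randomization can achieve on hard games in which feedback must be paid for.

Suppose that contexts are chosen adaptively and that only $s$ features affect the loss differences. Consider strategies that mix at most $k$ informative actions per round and explore with probability either zero or at least $\varepsilon$. Each game has an integer $\kappa$ such that, up to logarithms, their minimax regret is $s^{1/3}T^{2/3}$ when $k\ge\kappa$, and
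$$s^{1/3}T^{2/3}+d^{2/3}T^{1/3}+\varepsilon^{1/4}\sqrt{dT}$$
when $k<\kappa$. Randomizing *whether* to explore can therefore beat every deterministic strategy by a polynomial factor, yet remain polynomially worse than randomizing *how* to explore. We illustrate this with the audit of a deployed service made of several classifiers.

## 1 Introduction

Partial monitoring describes online decisions whose consequences are not directly observed. In each round an agent takes an action and an outcome is drawn. The pair determines a hidden loss and a visible feedback symbol. Bartók et al. (2011) showed that the nontrivial learnable finite games are either *easy*, with regret $\tilde\Theta(\sqrt T)$, or *hard*, with regret $\Theta(T^{2/3})$.

The deterministic strategies `CBP` (Bartók et al., 2012) and `CBPside` (Bartók and Szepesvári, 2012) explore when a confidence interval leaves the sign of a loss difference undecided. Heuillet et al. (2024) draw the width of this interval at random, giving its largest value a probability $\varepsilon$. They state a regret of order $\sqrt d\,T^{2/3}\log^{1/3}T$ on hard contextual games, both for their randomized `RandCBPside*` and for its deterministic counterpart `CBPside*`. They leave contextual lower bounds open.

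Balagopalan et al. (2026) have since reduced contextual PM to online regression. Their randomized strategies have the optimal order in $T$, and their bounds scale with the cost of learning the feedback distributions. Neither work shows that randomization is needed, or how much of it. This leads us to ask: ***What can be gained by randomizing a confidence test, and what remains out of its reach?***

**Contributions**

1) We determine, up to logarithms, the minimax regret under limited randomization for every game with costly feedback (Theorem 3.2). The rate is tight jointly in the horizon, the dimension, the sparsity and $\varepsilon$.
2) The lower bound rests on a *masking* environment, which makes two opposite hypotheses produce exactly the same observations until its supply of features runs out (Lemma 3.1). To our knowledge, it gives the first tight polynomial separation of deterministic from randomized strategies in a fixed, well-specified linear PM game.
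3) Without sparsity, we prove a lower bound of order $\min\{\varepsilon T,(dT)^{2/3}\}$ for a class containing `RandCBPside*` (Theorem 4.1). The stated factor $\sqrt d$ therefore cannot hold for adaptive contexts.
4) In an auditing use-case, detecting a deviation $\tau$ takes $\Omega(d/\tau)$ deterministic verifications, but only $O(1/\tau^2)$ random ones.

## 2 Preliminaries on Partial Monitoring

A game has $N$ actions, $M$ outcomes, a loss matrix $\mathbf L\in[0,1]^{N\times M}$ with rows $L_a$, and a feedback matrix $\mathbf H$. The signal matrix $S_a$ maps an outcome distribution $p\in\Delta_M$ to the law $S_ap$ of the feedback of action $a$. The gap of $a$ is $\delta_a(p)=L_ap-\min_{a'}L_{a'}p$. The symbols $c$ and $C$ denote positive constants that depend only on the game and may change from line to line.

### 2.1 Finite games with linear side information

**Contextual setting** An *instance* consists of a matrix $\theta\in[-1,1]^{M\times d}$ and a rule for drawing contexts. The rule may depend on the history $h_{t-1}$ of contexts, actions and feedback. It must ensure that $\|x_t\|_2\le2$ and $\theta x_t\in\Delta_M$.

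A *strategy* maps $(h_{t-1},x_t)$ to the distribution of the action $I_t$. The outcome is drawn from $\theta x_t$, independently of $I_t$. The regret is $R_T=\sum_{t\le T}\delta_{I_t}(\theta x_t)$.

Let $\mathcal P$ be the set of Pareto-optimal actions, those whose cell $\{p:\delta_a(p)=0\}$ has dimension $M-1$. Their cells cover $\Delta_M$. An instance is *$s$-sparse* if the vectors $(L_i-L_j)\theta$, for $i,j\in\mathcal P$, vanish outside a common set of $s$ coordinates. The other features are a nuisance: they affect the feedback but not the choice among these actions.

The agent knows $s$, $d$ and $T$, but not which features matter. Taking $s=d$ gives the linear model of Heuillet et al.

**Other relevant settings** Krishnamurthy et al. (2018) show that deterministic bandit strategies have linear regret when an adversary can add an arbitrary confounder in every round. Our nuisance is a fixed linear function of observed features, so it can be learned.

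Khamaru et al. (2021) and Lin et al. (2023) study the estimation of one coefficient from adaptive data. Their lower bounds let the adversary choose the whole design, whereas our agent chooses the action and can balance the features. In noiseless apple tasting, Chase and Mehalel (2024) find that determinism costs only a logarithmic factor.

### 2.2 Structure of games and strategies

An action is *dominated* if its cell is empty. It is *blind* if its row of $\mathbf H$ is constant, and *informative* otherwise. Let $\mathcal I$ be the set of informative actions, and let $\mathcal A_k$ be the family of its nonempty subsets of size at most $k$. Define
$$U=\operatorname{span}\big(\{\mathbf 1\}\cup\{(L_i-L_j)^\top:i,j\in\mathcal P\}\big),\qquad V_A=\sum_{a\in A}\operatorname{Im}(S_a^\top).$$

**Definition 2.1** (Costly feedback). A game has *costly feedback* if no action is optimal on all of $\Delta_M$, $U\subseteq V_{\mathcal I}$, and every informative action is dominated.

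These games are hard. The Label Efficient game is the standard example.

**Definition 2.2** (Mixing number). Let $U_k=\sum_{A\in\mathcal A_k}(V_A\cap U)$. The *mixing number* $\kappa$ is the least $k\ge1$ for which $U_k=U$.

In words, $\kappa$ is the number of informative actions that must be combined at once to measure loss differences free of nuisance.

**Definition 2.3** (Limited randomization). A strategy is a *$(k,\varepsilon)$-strategy* if, for every history and context, it gives positive probability to at most $k$ informative actions, and their total probability is either $0$ or at least $\varepsilon$.

The definition places no restriction on estimators, memory or computation. Every strategy is an $(N,0)$-strategy, and every deterministic strategy is a $(1,1)$-strategy.

On a costly-feedback game with one neighbor pair, `RandCBP` with fixed tie-breaking is a $(1,\varepsilon)$-strategy, where $\varepsilon$ is its tail probability. Indeed, a larger width can only trigger exploration, the largest width has probability $\varepsilon$, and a deterministic index then selects the action. The same holds for any contextual variant that randomizes only this test. The pseudo-code of `RandCBPside*` draws one width per action, so it may have $k>1$. We treat it in Section 4.

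## 3 Towards the exact value of randomization

### 3.1 The masking environment

Suppose $k<\kappa$. Then there is a direction $w$ that changes the loss differences, but whose effect on any $k$ informative actions can be imitated by nuisance. We hide a shift $\pm\tau w$ behind a random nuisance of size $\eta$.

In each round the environment prepares two contexts and checks which informative actions the agent might use on each. It then slightly favors the context whose nuisance offsets the shift. A preference of order $\tau/\eta$ suffices.

The agent sees every feature, so it could try to estimate this bias and remove it. To prevent that, we keep both contexts orthogonal to the posterior mean of the nuisance under *both* signs. The two signs then predict identical observations for as long as the nuisance remains uncertain.

Let $n$ count the rounds in which an informative action is played. Let $m$ count the rounds in which one has positive probability.

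**Lemma 3.1** (Masking). *Fix a costly-feedback game, $k<\kappa$, a vector $w\in U_k^\perp\setminus U^\perp$, and $p_0\in\Delta_M$ with positive entries. There are positive constants $c_*,C_*,d_*$, depending only on these, with the following property.*

*Let $d\ge d_*$, $0<\eta\le c_*$ and $0<\tau\le c_*\eta$. For every $(k,0)$-strategy there is a random $1$-sparse instance, involving a uniform sign $\omega$, such that $\theta x_t\in p_0+\omega\tau w+U^\perp$ in every round and*
$$\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le\frac{C_*}{d}\Big(\frac{\tau^2}{\eta^2}\,\mathbb E[m]+\eta^2\,\mathbb E[n]\Big).$$
*Here $\mathbb P^\pm$ is the law of $h_T$ given $\omega=\pm1$.*

Balancing the two terms shows that a shift of order $d/\sqrt{mn}$ can be hidden. A deterministic strategy has $m=n$. A randomized test can make $m$ as large as $\min\{T,n/\varepsilon\}$, which forces the environment to leak information in rounds where the agent buys no feedback.

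Exploiting a predictable assignment is the selection bias of Blackwell and Hodges (1957). Bias that is a product of two perturbations underlies the lower bounds of Robins et al. (2009). Bounding leakage by the variation of a posterior martingale follows Aumann and Maschler (1995). Our addition is the exact sequential cancellation against an agent that sees the features and controls the actions.

### 3.2 Instantiating a matching strategy

Our strategy, `BalancedPM`, is specified in Appendix A. It runs Exp4 (Auer et al., 2002) over sparse decision rules, with doubly robust loss estimates (Robins et al., 1994). Choices that would normally be random are made by the method of pessimistic estimators (Raghavan, 1988). Only a biased coin and a uniform draw among at most $k$ actions remain random.

**Regret analysis** For the lower bound, an agent either pays for $n$ informative actions or loses an amount of order $\tau$ per round (Appendix B). For the upper bound, derandomization introduces a bias controlled by the error of the nuisance estimate, which in turn is controlled by the number of explorations (Appendix C).

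**Theorem 3.2.** *Fix a costly-feedback game with mixing number $\kappa$. Let $1\le s\le d\le T$, $k\ge1$ and $\varepsilon\in[0,1]$. Set*
$$\Psi=\begin{cases}s^{1/3}T^{2/3}&\text{if }k\ge\kappa,\\[2pt] s^{1/3}T^{2/3}+d^{2/3}T^{1/3}+\varepsilon^{1/4}\sqrt{dT}&\text{if }k<\kappa.\end{cases}$$
*Then*
$$c\,\Psi\ \le\ \inf_{(k,\varepsilon)\text{-strategies}}\ \ \sup_{s\text{-sparse instances}}\ \mathbb E[R_T]\ \le\ C\,\Psi\log^{2/3}(2T).$$
*For $k=1$ and $\varepsilon=1$, a deterministic strategy attains the upper bound.*

When $\kappa\ge2$ and $s=1$, there are three levels, up to logarithms.

| What is randomized | Minimax regret | At $d=T^{2/3}$ |
|---|---|---|
| Nothing | $T^{2/3}+\sqrt{dT}$ | $T^{5/6}$ |
| Whether to explore ($k=1$, best $\varepsilon$) | $T^{2/3}+d^{2/3}T^{1/3}$ | $T^{7/9}$ |
| The informative action ($k\ge\kappa$) | $T^{2/3}$ | $T^{2/3}$ |

A fixed tail probability leaves the deterministic rate unchanged. Lowering it helps until $\varepsilon\approx(d/T)^{2/3}$, and no further. A single draw from $K$ bins mixes at most $K$ actions, so the bottom row requires $K\ge\kappa$.

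## 4 The dense setting

When $s=d$, the first term of $\Psi$ dominates and the rate is $d^{1/3}T^{2/3}$. A different obstacle keeps the existing confidence-bound strategies from this rate: they learn nothing from the contexts of blind rounds.

Consider the Label Efficient game. Action 1 reveals the binary outcome and has loss $1$. The two blind actions have loss vectors $(0,1)$ and $(1,0)$. The *log* is the list of times, contexts and outcomes of the past rounds in which action 1 was played. Call a strategy *label-driven* if its action distribution depends only on $t$, $x_t$ and the log.

On this game, the blind actions have zero observer vectors and there is only one informative action. With fixed tie-breaking, `RandCBPside*` is therefore a label-driven $(1,\varepsilon)$-strategy. `CBPside*` is one with $\varepsilon=1$.

**Regret analysis** The environment shows a context that may be queried whenever one exists. Otherwise it shows the context on which the agent does worst. The agent must then estimate the entire parameter, and Assouad's method applies (Appendix D).

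**Theorem 4.1.** *Let $d\ge2$ and $\varepsilon>0$. For every label-driven $(1,\varepsilon)$-strategy on the Label Efficient game, there is an instance with $\|\theta\|_F\le1$ on which*
$$\mathbb E[R_T]\ge c\min\{\varepsilon T,\ (dT)^{2/3}\}.$$

Fix $\varepsilon>0$, take $T=\lceil d^2/\varepsilon^3\rceil$, and let $d$ grow. The lower bound then exceeds $\sqrt d\,T^{2/3}\log^{1/3}T$ by an unbounded factor. Hence, for adaptive contexts, the hard-game bound of Heuillet et al. cannot hold with constants independent of $d$. No label-driven change of estimator, width or pseudo-count restores it.

## 5 Use-case: auditing a service made of several classifiers

We adapt the monitoring problem of Heuillet et al. to a service that runs $N_0\ge2$ classifiers on each input. The operator must decide whether their average error rate exceeds a tolerance $\alpha\in(0,1)$, and can verify one classifier at a time.

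**Problem formulation** The outcome $y\in\{0,1\}^{N_0}$ records which classifiers err, and $\bar y$ is its average. The blind actions *keep* and *fall back* have losses $\bar y/2$ and $\alpha/2$. The action *verify $j$* has loss $1$ and reveals $y_j$.

View functions of $y$ as vectors in $\mathbb R^M$. Then $U=\operatorname{span}(\mathbf 1,\bar y)$ and $V_A=\operatorname{span}(\mathbf 1,y_j:j\in A)$. Their intersection is $\mathbb R\mathbf 1$ unless $A$ contains every classifier. Thus the game has costly feedback and $\kappa=N_0$. Nuisance features move errors between classifiers without changing the average.

**Corollary 5.1.** *Suppose the average error rate equals $\alpha+\omega\tau$ on every input, where $\omega=\pm1$. An auditor makes one verification per round for $n$ rounds, and must then identify $\omega$ with probability at least $3/4$.*

*Uniformly random verification succeeds with $n=O(1/\tau^2)$. For $d\ge C$ and $\tau\le c$, any rule that always gives some classifier probability zero needs $n\ge c\,d/\tau$.*

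*Proof.* Uniform verification returns independent bits of mean $\alpha+\omega\tau$, whatever the contexts are.

For the lower bound, apply Lemma 3.1 with $k=N_0-1$, $T=n$ and $\eta=\sqrt\tau$. Take $p_0$ to be the product of Bernoulli($\alpha$) laws, and choose $w$ with $\mathbf 1^\top w=0$ and $\bar y^\top w=1$. Success requires $1/2\le\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le2C_*\tau n/d$. ∎

The lower bound covers round-robin audits and every deterministic feature-balancing rule, followed by any regression adjustment.

## 6 Conclusion

On games with costly feedback, the value of randomization is governed by the mixing number and the smallest exploration probability. Randomizing a confidence test can give a polynomial gain, but may not remove the cost of irrelevant features.

Our lower bounds use adaptive contexts. The masking instances have bounded entries, but their Euclidean norm may grow with $d$. `BalancedPM` knows the horizon and enumerates exponentially large classes. Efficient versions, and sharp rates for games whose optimal actions are informative, are left for future work.

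## A Implementation details for `BalancedPM`

**Observer vectors** Write $\mathcal A=\mathcal A_k$ and fix $i_0\in\mathcal P$. Since $U\subseteq V_{\mathcal I}$, for each $i\in\mathcal P$ we can write
$$(L_i-L_{i_0})^\top=\sum_{A\in\mathcal A}\chi_{iA},\qquad \chi_{iA}=\sum_{a\in A}S_a^\top v_{iAa}.$$
When $k\ge\kappa$, we choose every $\chi_{iA}$ in $U$, as Definition 2.2 allows.

Put $\mu_A(x)=(\chi_{iA}^\top\theta x)_{i\in\mathcal P}$ and $\ell_t=\sum_A\mu_A(x_t)$. With $\operatorname{gap}_i(\ell)=\ell(i)-\min_j\ell(j)$, we have $\delta_i(\theta x_t)=\operatorname{gap}_i(\ell_t)$ for $i\in\mathcal P$.

Suppose $a$ is drawn uniformly from $A$ and returns the one-hot feedback $y$. Then $Y=(|A|\,v_{iAa}^\top y)_{i\in\mathcal P}$ has mean $\mu_A(x_t)$. Let $\mathcal B$ be a centered Euclidean ball of radius $W\ge1$ containing all possible values of $Y$.

**Finite classes** Set $\Lambda=s\log(2T)$. Set $D=\Lambda$ if $k\ge\kappa$, and $D=d\log(2T)$ otherwise. We enumerate supports and round coefficients to a grid of mesh $c/T^2$. This gives two classes that do not depend on the instance.

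- A class $\Pi$ of maps from contexts to $\mathcal P$, each minimizing rounded sparse loss differences. It has $\log|\Pi|\le C\Lambda$, and some $\pi^\star\in\Pi$ always satisfies $\operatorname{gap}_{\pi^\star(x_t)}(\ell_t)\le1/T$.
- A class $\mathcal F$ of maps $(A,x)\mapsto f_A(x)\in\mathcal B$, obtained by projecting rounded candidates for $\mu$ onto $\mathcal B$. It has $\log|\mathcal F|\le CD$, and some $f^\star\in\mathcal F$ always satisfies $\|f^\star_A(x_t)-\mu_A(x_t)\|_2\le1/T$.

The size bound for $\mathcal F$ when $k\ge\kappa$ uses $\chi_{iA}\in U$ and $\mathbf 1^\top\theta x_t=1$. These make $\mu_A(x_t)$ a known constant plus a linear function of the $s$ relevant features.

**Parameters** Let
$$\gamma=\tfrac1T\max\big\{\Lambda^{1/3}T^{2/3},\ D^{2/3}T^{1/3},\ \varepsilon^{1/4}\sqrt{DT}\big\}.$$
If $\gamma>1$, always play $i_0$. Otherwise set $q=\max\{\varepsilon,\gamma\}$, $\rho=\gamma/(q|\mathcal A|)$ and $\beta=\sqrt{\Lambda\gamma/T}$.

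**Pseudo-code** After observing $x_t$, proceed as follows.

1. Let $\hat\mu_{A,t}$ be the average of $f_A(x_t)$ over $f\in\mathcal F$, with weights proportional to
$$\exp\Big(-\frac1{8W^2}\sum_{t'<t:\,O_{t'}=1}\|f_{A_{t'}}(x_{t'})-Y_{t'}\|_2^2\Big).$$
Put $\xi^f_{A,t}=f_A(x_t)-\hat\mu_{A,t}$ and $\xi^f_{\emptyset,t}=0$.
2. Let $Q_t$ be the law of $\pi(x_t)$ when $\pi\in\Pi$ has weight proportional to $\exp\big(-\beta\sum_{t'<t}\hat\ell_{t'}(\pi(x_{t'}))\big)$.
3. Define a reference law on pairs $(i,A)$, with expectation $\bar{\mathbb E}_t$. Under it, $i\sim Q_t$. Independently, each $A\in\mathcal A$ has probability $\rho$, and $A=\emptyset$ has the remaining probability. This law is never sampled.
4. For all $f\in\mathcal F$ and $\pi\in\Pi$, form the following *tests*. They are functions of $(i,A)$ with values in $[-1,1]$:
$$X^{1}_t=\mathbb 1\{A\ne\emptyset\},\qquad X^{2,f}_t=-\frac{\|\xi^f_{A,t}\|_2^2}{8W^2},$$
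$$X^{3,f,\pi}_t=\frac{\sqrt q}{4W}\big\langle e_{\pi(x_t)}-Q_t,\ \xi^f_{A,t}\big\rangle,\qquad X^{4,f}_t=\frac{\operatorname{gap}_i\big(\sum_{A'}f_{A'}(x_t)\big)}{2W|\mathcal A|}.$$
5. With fixed tie-breaking, choose $(i_t,A_t)$ to minimize
$$\Phi_t=\sum_{\text{tests }X}\exp\Big(\sum_{t'\le t}\big(X_{t'}(i_{t'},A_{t'})-\bar{\mathbb E}_{t'}[X_{t'}+X_{t'}^2]\big)\Big).$$
6. If $A_t\ne\emptyset$, then with probability $q$ set $O_t=1$, play a uniform action of $A_t$, and form $Y_t$. In all other cases set $O_t=0$ and play $i_t$.
7. Set $\hat\ell_t=\sum_A\hat\mu_{A,t}+\frac{O_t}{\rho q}(Y_t-\hat\mu_{A_t,t})$, where the last term is zero if $O_t=0$.

Pareto-optimal actions are blind, so this is a $(k,\varepsilon)$-strategy. It is deterministic when $k=1$ and $\varepsilon=1$.

## B Regret analysis: the lower bound

Informative actions are dominated. By compactness, their gaps are at least some $c_0>0$ on all of $\Delta_M$. Hence $\mathbb E[R_T]\ge c_0\mathbb E[n]$.

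### B.1 From indistinguishability to regret

**Lemma B.1.** *Let $\mathbf 1^\top w=0$ and $w\notin U^\perp$. There are $c_1>0$ and $p_0\in\Delta_M$ with positive entries such that*
$$\delta_a(p^+)+\delta_a(p^-)\ge c_1\tau$$
*for every action $a$, every $\tau>0$, and all $p^\pm\in\Delta_M\cap(p_0\pm\tau w+U^\perp)$.*

*Proof.* The numbers $L_iw$, for $i\in\mathcal P$, are not all equal. Split $\mathcal P$ into the actions that maximize $L_iw$ and the rest. The two corresponding unions of cells are closed. Each meets the relative interior of $\Delta_M$, and together they cover it. By connectedness, they share an interior point $p_0$.

Thus some $i,j\in\mathcal P$ are both optimal at $p_0$ and have $c_1=(L_i-L_j)w>0$. For $a\in\mathcal P$, components in $U^\perp$ do not affect loss differences, so
$$\delta_a(p^+)+\delta_a(p^-)\ge(L_a-L_j)(p_0+\tau w)+(L_a-L_i)(p_0-\tau w)\ge c_1\tau.$$
Any other action satisfies $L_ap\ge\min_{i'\in\mathcal P}L_{i'}p$ for all $p$. By the minimax theorem, $L_a$ is entrywise at least some convex combination of Pareto-optimal rows. Averaging the inequality over that combination completes the proof. ∎

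Suppose $\omega$ is uniform, $\theta x_t\in p_0+\omega\tau w+U^\perp$, and the laws of $I_t$ under the two signs are within total variation $1/2$. They then overlap with mass at least $1/2$, so
$$\mathbb E[\delta_{I_t}(\theta x_t)]\ge c_1\tau/4.\tag{1}$$

### B.2 The term $s^{1/3}T^{2/3}$

This step repeats the argument of Bartók et al. (2011) on $s$ contexts. Since no action is always optimal, $U\ne\mathbb R\mathbf 1$, and a vector $w$ as in Lemma B.1 exists.

Let $T'=\lfloor T/s\rfloor$ and $\tau=c_2(T')^{-1/3}$, with $c_2$ small. For $l\le s$, let column $l$ of $\theta$ be $p_0+\omega_l\tau w$, with independent uniform signs. The other columns are zero. Show $e_1,\dots,e_s$ in consecutive segments of $T'$ rounds, and show $e_s$ in any remaining rounds.

Let $n_l$ count the informative actions in segment $l$. If $\mathbb E[n_l]\ge(T')^{2/3}$, the segment has expected regret at least $c_0(T')^{2/3}$.

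Otherwise, note that the earlier history is independent of $\omega_l$. The chain rule bounds the KL divergence between the two laws of the history, through this segment, by $C\tau^2\mathbb E[n_l]\le1/2$. Pinsker's inequality and (1) give expected regret at least $c_1\tau T'/4$.

Summing over the segments gives $c\,s^{1/3}T^{2/3}$.

### B.3 Proof of Lemma 3.1

**Masks** Since $\mathbf 1\in U_k$, we have $\mathbf 1^\top w=0$. Let $B\in\mathbb R^{M\times r}$ have orthonormal columns spanning $U^\perp$. For every $A\in\mathcal A_k$,
$$w\in(V_A\cap U)^\perp=V_A^\perp+U^\perp.$$
Hence there is $b_A\in\mathbb R^r$ with
$$S_a(w-Bb_A)=0\qquad\text{for all }a\in A.\tag{2}$$
Moreover $r\ge1$. Otherwise $w$ would be orthogonal to $V_{\mathcal I}\supseteq U$.

**The parameter** Set $d_*=2r+3$ and $G=\lfloor(d-1)/(2r+2)\rfloor$, so that $G\ge d/(4r+4)$. Draw *blocks* $u_1,\dots,u_G$ uniformly from $\Omega=\{\pm1\}^{r\times(2r+2)}$, independently of each other and of $\omega$. Let
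$$\theta=\big[\,p_0+\omega\tau w\ \big|\ \eta Bu_1\ \big|\ \cdots\ \big|\ \eta Bu_G\ \big|\ 0\,\big].$$
This matrix is $1$-sparse, because $(L_i-L_j)B=0$ for $i,j\in\mathcal P$.

The blocks are used one at a time. For a unit vector $z\in\mathbb R^{2r+2}$, let $x(z)$ have first coordinate $1$, the vector $z$ in the coordinates of the current block $u$, and zeros elsewhere. Then $\|x(z)\|_2=\sqrt2$ and
$$\theta x(z)=p_0+\omega\tau w+\eta Buz.$$
For small $c_*$, this vector lies in $\Delta_M$ and the entries of $\theta$ lie in $[-1,1]$.

**The contexts** We define the context rule inductively. Let $\nu^\pm$ be the conditional law of the current block given the history and $\omega=\pm1$, and let $\bar u^\pm$ be its mean. Given $\omega$ and the past, the likelihood of each round will involve only the current block. The blocks therefore remain conditionally independent, and unused blocks remain uniform.

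At the end of a round, retire the current block if $\nu^+(u)$ or $\nu^-(u)$ is below $1/(2|\Omega|)$ for some $u\in\Omega$. Let $\zeta$ be the round in which the last block is retired, with $\zeta=\infty$ if this never happens. After $\zeta$, always show $e_1$.

In a round $t\le\zeta$, use a fixed rule to choose orthonormal vectors $z_1,z_2$ satisfying
$$\bar u^+z_j=\bar u^-z_j=0,\qquad j=1,2.\tag{3}$$
They exist because (3) imposes $2r$ linear constraints in dimension $2r+2$. Let $A_j$ be the set of informative actions to which the strategy would give positive probability at $x(z_j)$.

If some $A_j$ is empty, show the first such $x(z_j)$. Otherwise call the round *tilted*, and set
$$\Gamma=b_{A_2}z_2^\top-b_{A_1}z_1^\top,\qquad g^\omega(u)=\frac{\omega\tau}{\eta}\cdot\frac{\langle\Gamma,u\rangle}{|\Omega|\,\nu^\omega(u)}.$$
The current block has not been retired, so $|g^\omega|\le C\tau/\eta\le1/2$ for small $c_*$. Using the true $\omega$ and $u$, show $x(z_1)$ with probability $(1+g^\omega(u))/2$, and show $x(z_2)$ otherwise.

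**Exact cancellation** In a round $t\le\zeta$ that is not tilted, the history determines the context and the action is blind. The round has the same conditional law under both signs, and the posteriors do not move.

Now consider a tilted round. The entries of a uniform element of $\Omega$ are centered and orthonormal, so
$$\sum_u\nu^\omega(u)g^\omega(u)=0,\qquad\sum_u\nu^\omega(u)g^\omega(u)\,u=\frac{\omega\tau}{\eta}\Gamma.\tag{4}$$
By the first identity, each context has probability $1/2$ under either sign. The posterior becomes $\nu^\omega(1+g^\omega)$ after $x(z_1)$, and $\nu^\omega(1-g^\omega)$ after $x(z_2)$.

We have $\Gamma z_1=-b_{A_1}$ and $\Gamma z_2=b_{A_2}$. Equations (3) and (4) therefore give
$$\mathbb E\big[\theta x_t\mid h_{t-1},\ \omega,\ x_t=x(z_j)\big]=p_0+\omega\tau(w-Bb_{A_j}),\qquad j=1,2.$$
Given the history and the context, the action is independent of $(\omega,u)$. By (2), each $a\in A_j$ has feedback law $S_ap_0$ under both signs. Every other action that can be played is blind.

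By induction, the history stopped at $\zeta\wedge T$ has the same law under both signs. Consequently,
$$\operatorname{TV}(\mathbb P^+,\mathbb P^-)\le\mathbb P(\zeta\le T).\tag{5}$$

**Lifetime of the blocks** For each block $l$, sign $\omega$ and $u\in\Omega$, stop the process
$$\nu^\omega_{l,t}(u)=\mathbb P(u_l=u\mid h_t,\omega)$$
at $\zeta\wedge T$. It is a martingale under $\mathbb P^\omega$, and hence under the common law of the stopped history.

It moves only while block $l$ is current. A tilted round multiplies it by $1\pm g^\omega(u)$. An informative action $a$ with feedback $y$ multiplies it further by
$$\frac{\big[S_a(p_0+\omega\tau w+\eta Buz_j)\big]_y}{[S_ap_0]_y},$$
which is within $C\eta$ of $1$. Its increment is therefore bounded in absolute value by
$$C(\tau/\eta)\,\mathbb 1\{t\text{ is tilted}\}+C\eta\,\mathbb 1\{I_t\in\mathcal I\}.$$
There are at most $m$ tilted rounds. Orthogonality of martingale increments gives
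$$\mathbb E\sum_{l,\omega,u}\Big(\nu^\omega_{l,\zeta\wedge T}(u)-\frac1{|\Omega|}\Big)^2\le C\Big(\frac{\tau^2}{\eta^2}\mathbb E[m]+\eta^2\mathbb E[n]\Big).$$
On $\{\zeta\le T\}$, each of the $G$ blocks contributes at least $1/(4|\Omega|^2)$ to the sum. Markov's inequality and (5) prove the lemma. ∎

### B.4 The terms that depend on $d$

Let $k<\kappa$. If $d<d_*$, both terms are at most $CT^{2/3}$, and Section B.2 suffices. Otherwise choose $w\in U_k^\perp\setminus U^\perp$, take $p_0$ from Lemma B.1, and let
$$R=\max\{d^{2/3}T^{1/3},\ \varepsilon^{1/4}\sqrt{dT}\}\in[d,T].$$
Put $\bar m=T$ if the first term attains the maximum, and $\bar m=R/\varepsilon$ otherwise. In both cases $\bar m\ge d$ and $R^3\bar m=d^2T^2$.

Fix $c_3\le c_*$ with $2C_*c_3^2\le1/2$, and set
$$\eta=c_3\sqrt{d/R},\qquad\tau=c_3^2R/T.$$
Then $\eta\le c_*$ and $\tau^2/\eta^2=c_3^2d/\bar m\le c_*^2$, so Lemma 3.1 applies.

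If $\mathbb E[n]\ge R$, the expected regret is at least $c_0R$. Otherwise, $m\le T$ and $\varepsilon\mathbb E[m]\le\mathbb E[n]$ imply $\mathbb E[m]\le\bar m$. The total variation is then at most $2C_*c_3^2\le1/2$. By (1),
$$\mathbb E[R_T]\ge c_1\tau T/4=c_1c_3^2R/4.$$
In either case, some instance in the support has expected regret at least the average. Together with Section B.2, this proves the lower bound of Theorem 3.2. ∎

## C Regret analysis of `BalancedPM`

We show that $\mathbb E[R_T]\le C\gamma T$. This suffices because $\gamma T\le C\Psi\log^{2/3}(2T)$. The claim is trivial for $\gamma>1$. For $\gamma\le1$, the choice of parameters gives
$$D\le\gamma T,\qquad\sqrt{\Lambda T/\gamma}\le\gamma T,\qquad D\sqrt q/\gamma\le\gamma T.\tag{6}$$

**The tests** For $|X|\le1$ we have $e^X\le1+X+X^2$. Thus the reference average of $\Phi_t$ is at most $\Phi_{t-1}$, and so is its minimum. The initial potential is the number of tests, which is at most $e^{CD}$. On every trajectory, every test therefore satisfies
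$$\sum_tX_t(i_t,A_t)\le\sum_t\bar{\mathbb E}_t[X_t+X_t^2]+CD.\tag{7}$$

**Cost of exploration** Applying (7) to $X^1$ gives $m\le2\gamma T/q+CD$. Hence
$$\mathbb E[n]=q\,\mathbb E[m]\le C\gamma T.\tag{8}$$

**Nuisance error** We use the following standard fact (Cesa-Bianchi and Lugosi, 2006, Section 3.3). If $e^{-\lambda\cdot\mathrm{loss}}$ is concave in the prediction, then the exponentially weighted average with rate $\lambda$ has cumulative loss at most that of any expert plus $\lambda^{-1}\log|\mathcal F|$.

Squared distance on $\mathcal B$ satisfies this condition with $\lambda=1/(8W^2)$. Compare with $f^\star$, take expectations, and use that $Y_t$ is unbiased. This gives
$$q\,\mathbb E\sum_{t:A_t\ne\emptyset}\|\hat\mu_{A_t,t}-\mu_{A_t}(x_t)\|_2^2\le CD.$$
Writing $\xi=\xi^{f^\star}$, we obtain $\mathbb E\sum_t\|\xi_{A_t,t}\|_2^2\le CD/q$.

The test $X^{2,f^\star}$ takes values in $[-1/2,0]$, where $X+X^2\le X/2$. Equation (7) then yields
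$$\rho\,\mathbb E\sum_t\sum_A\|\xi_{A,t}\|_2^2\le2\,\mathbb E\sum_t\|\xi_{A_t,t}\|_2^2+CD\le CD/q.\tag{9}$$

**Bias of the loss estimates** Let $\phi_t=e_{\pi^\star(x_t)}-Q_t$. By step 7,
$$\mathbb E[\hat\ell_t\mid h_{t-1},x_t]-\ell_t=\sum_A\Big(\frac{\mathbb 1\{A_t=A\}}{\rho}-1\Big)\big(\mu_A(x_t)-\hat\mu_{A,t}\big).$$
Take the inner product with $\phi_t$ and sum over $t$. Replacing $\mu$ by $f^\star$ changes the sum by at most $C/\rho$. After this replacement, the sum equals
$$\frac{4W}{\rho\sqrt q}\sum_t\big(X_t(i_t,A_t)-\bar{\mathbb E}_t[X_t]\big),\qquad X=X^{3,f^\star,\pi^\star}.$$
This test satisfies $\bar{\mathbb E}_t[X_t^2]\le q\rho\sum_A\|\xi_{A,t}\|_2^2$. By (7), (9) and (6),
$$\mathbb E\sum_t\langle\phi_t,\hat\ell_t-\ell_t\rangle\le\frac{CD}{\rho\sqrt q}\le\frac{CD\sqrt q}{\gamma}\le C\gamma T.\tag{10}$$

**Cost of exploitation** Hoeffding's lemma, applied to the weights in step 2, gives the usual exponential-weights inequality
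$$\sum_t\langle-\phi_t,\hat\ell_t\rangle\le\frac{\log|\Pi|}{\beta}+\frac\beta2\sum_t\|\hat\ell_t\|_\infty^2.$$
We have $\|\hat\ell_t\|_\infty\le C+CO_t/\gamma$. By (8) and (6), the expectation of the right side is at most $C\sqrt{\Lambda T/\gamma}\le C\gamma T$. Adding (10) and using the property of $\pi^\star$, we get
$$\mathbb E\sum_t\sum_iQ_t(i)\operatorname{gap}_i(\ell_t)\le C\gamma T.$$

Finally, apply (7) to $X^{4,f^\star}\in[0,1]$. Replacing $\sum_Af^\star_A(x_t)$ by $\ell_t$ costs at most $C$ in total, so
$$\sum_t\operatorname{gap}_{i_t}(\ell_t)\le2\sum_t\sum_iQ_t(i)\operatorname{gap}_i(\ell_t)+CD.$$
Since $R_T\le n+\sum_t\operatorname{gap}_{i_t}(\ell_t)$, the upper bound follows. ∎

## D Regret analysis of label-driven strategies

**The instance** Let $d'=d-1$ and $\tau=\frac14\min\{\varepsilon,(d'^2/T)^{1/3}\}$. Draw $u$ uniformly from $\{\pm1\}^{d'}$. Give $\theta$ the two rows $(1/2,\ \pm\tau u^\top/\sqrt{d'})$, so that $\|\theta\|_F\le1$.

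We use the contexts $(1,z/\sqrt{d'})$ for $z\in\{-1,0,1\}^{d'}$. At such a context, the first outcome has probability $1/2+\tau\langle u,z\rangle/d'\in[1/4,3/4]$.

If action 1 has positive probability at some context, show the first such context. Otherwise show a context that maximizes the expected regret under the true $u$. The log and $t$ determine which case occurs and, in the first case, the context. The law of the log therefore depends on $u$ only through the recorded outcomes.

**From regret to estimation** Given the log, let $r_t(u)$ be the expected regret of round $t$ under parameter $u$. Writing $\operatorname{Ham}$ for Hamming distance, we claim that
$$r_t(u)+r_t(u')\ge2\tau\operatorname{Ham}(u,u')/d'.$$
In the first case, action 1 has probability at least $\varepsilon$ and gap at least $1/2$, so each term is at least $\varepsilon/2\ge\tau$. In the second case, consider $z=(u-u')/2$. There the two parameters rank the blind actions in opposite orders, each with gap $2\tau\operatorname{Ham}(u,u')/d'$. This proves the claim.

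Let $\hat u_t$ minimize $r_t$. It is a function of the log, and the claim gives
$$r_t(u)\ge\tau\operatorname{Ham}(u,\hat u_t)/d'.\tag{11}$$

**Assouad's method** If $\mathbb E[n]\ge d'^2/(44\tau^2)$, then $\mathbb E[R_T]\ge\mathbb E[n]/2\ge c(dT)^{2/3}$.

Otherwise, flip one coordinate of $u$. Each outcome probability changes by at most $2\tau/d'$, which costs at most $22\tau^2/d'^2$ in KL divergence per recorded outcome. Averaged over $u$, the divergence between the two laws of the log is thus at most $1/2$.

By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$. Each coordinate of $\hat u_t$ is therefore wrong with probability at least $1/4$. Equation (11) gives
$$\mathbb E[R_T]\ge\tau T/4\ge c\min\{\varepsilon T,(dT)^{2/3}\}.$$
In either case some $u$ attains the average, which proves Theorem 4.1. ∎
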